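# On the Independence of Miscorrections in Multi-Trial Decoding of Binary BCH Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Error-and-erasure and Chase decoders apply bounded distance decoding to several words that differ in few positions. The analysis of Miao et al. assumes that two such words miscorrect independently. We determine the limiting joint law of the miscorrections of $L$ trials for primitive binary BCH codes with fixed $t\ge2$ and growing length. If finitely many errors and erasures lie at random positions, all distinct trial words of weight above $t$ miscorrect independently, each with probability $1/t!$. Independence persists with anchor bits and with shortening to a constant fraction of consecutive positions. Now let test patterns with distinct syndromes be placed adversarially, with a fixed number $u>t$ of random errors elsewhere. Then any $2t-1$ trials remain independent, but $2t$ trials need not be. The dependencies are exactly the codewords of a direct sum of shortened extended BCH codes of designed distance $2t$. The limiting probability that all trials fail can then be of order $L^{-(t-1)}$, rather than exponentially small, and this order is the worst possible.

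## I. Introduction

Many soft-aided decoders for Bose–Chaudhuri–Hocquenghem (BCH) codes call bounded distance decoding (BDD) several times. The error-and-erasure decoder (EaED) studied in [1] tries two complementary fillings of the erasures. Its successor [2] tries several such pairs, and Chase decoding [3] tries all fillings. The miscorrection probability of one trial follows from the weight distribution [4]. For two trials, Miao, Mandelbaum, Jäkel, and Schmalen [1, App. A] multiply the single-trial probabilities. They point out that the trials are not truly independent, because the two words are close. For shortened codes, they also assume that the declared error locations are random [1, Sec. VI]. The miscorrection analysis in [2] covers one pair of fillings.

In this paper, we ask how the miscorrections of different trials depend on each other. We fix $t\ge2$ and let the length $n$ grow. For random positions, there is no dependence in the limit, even among the words of a full Chase list (Theorem 1). For arbitrary test patterns and more than $t$ random errors, there is one source of dependence, a system of parity checks that we determine exactly (Theorem 2). We then include shortening and anchor bits (Theorem 3), and obtain the limiting decoding transition probability (DTP) for any fixed number of fillings (Theorem 4).

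The closest methods come from the study of covering radii. Vlăduţ and Skorobogatov [5] and Cohen [6] count split locator polynomials, and Xiong, Yip, and Zullo [7] prove that several syndromes have representations sharing $t-1$ locators. Belinsky and Zabokritskiy [8] study the Galois groups of such simultaneous representations. They reduce independence to the quadratic sign fields and examine the poles of Berlekamp's discriminant [9]. This gives sufficient conditions for independence, from the leading polar term for all $t$ and from further terms for $t\le6$. We use the same reduction. The new steps are the determination of *all* sign relations among translated syndromes, for every $t\ge2$ (Lemma 3), and the treatment of words that are subwords of each other (Lemma 6).

**Notations**: Let $[L]=\{1,\dots,L\}$ and $\mu=1/t!$. We identify a binary vector with its support. The law $\mathsf{Ber}(p)$ is that of a subset of $[L]$ containing each index independently with probability $p$, and $d_{\rm TV}$ is the total variation distance. Constants $C$ and constants in $O(\cdot)$ depend only on $t$, unless stated otherwise.

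## II. Preliminaries

Let $q=2^b$ and $n=q-1\ge 2t+1$. We consider the primitive narrow-sense binary BCH code of designed distance $2t+1$, with positions indexed by $\mathbb F_q^*$. Put
$$h(x)=(x,x^3,\dots,x^{2t-1}),$$
and write $h(\mathbf z)=\sum_i h(z_i)$ for a tuple $\mathbf z$. The syndrome $\mathbf s(\mathbf y)$ of a word is the sum of $h(x)$ over its support.

BDD returns the codeword within distance $t$ if one exists, and fails otherwise. Since zeros and repeated entries do not contribute to $h(\mathbf z)$, it returns a codeword exactly when the syndrome lies in $\mathcal D=h(\mathbb F_q^t)$. We assume that the all-zero codeword is sent. Thus $\mathbf y$ is miscorrected exactly when $\operatorname{wt}(\mathbf y)>t$ and $\mathbf s(\mathbf y)\in\mathcal D$. For trial words $\mathbf y^{(1)},\dots,\mathbf y^{(L)}$, let $\mathcal K\subseteq[L]$ be the set of miscorrected trials.

Weil's bound [10, Thm. 5.38] gives $|\sum_{x\in\mathbb F_q}\psi(h(x))|\le(2t-2)\sqrt q$ for every nontrivial additive character $\psi$ of $\mathbb F_q^t$. By Fourier inversion, for fixed $M\ge2t+1$ and every $\mathbf s$,
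$$|\{\mathbf z\in\mathbb F_q^M:h(\mathbf z)=\mathbf s\}|=q^{M-t}\big(1+O_M(q^{-1/2})\big).\tag{1}$$
By Parseval's identity and the Cauchy–Schwarz inequality, a uniform $\mathbf z\in\mathbb F_q^{t+1}$ satisfies
$$d_{\rm TV}\big(h(\mathbf z),\text{uniform}\big)\le(2t-2)^{t+1}q^{-1/2}.\tag{2}$$

## III. Analysis of Repeated Bounded Distance Decoding

### A. Random Positions

On a memoryless channel, errors and erasures occupy uniformly random positions, given their numbers. Every trial word is supported on a subset of these positions.

**Theorem 1.** *Let $x_1,\dots,x_N$ be distinct, uniformly random positions. Let $A_1,\dots,A_L$ be distinct subsets of $[N]$, each of size greater than $t$, and let $\mathbf y^{(j)}$ have support $\{x_i:i\in A_j\}$. Then*
$$d_{\rm TV}\big(\mathcal K,\mathsf{Ber}(\mu)\big)\le C^Ln^{-1/2}+CN^2/n.$$

*Proof:* See Appendix B. ∎

**Remark 1**: The sets $A_j$ may be nested or differ in one element, and there may be more sets than positions $x_i$. The bound tends to zero for $N=o(\sqrt n)$ and $L\le c\log n$, with a suitable $c=c(t)>0$.

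### B. Arbitrary Positions

Now fix any set $\mathcal E$ of $e$ positions. Let $\mathbf p_1,\dots,\mathbf p_L$ be test patterns supported in $\mathcal E$ with distinct syndromes. Channel errors inside $\mathcal E$ are absorbed into the patterns.

Two indices belong to the same *class* if their syndromes agree in the first $t-1$ components. Let $c_j$ be the last component of $\mathbf s(\mathbf p_j)$. The *relation code* $\mathcal R\subseteq\mathbb F_2^L$ consists of all $R\subseteq[L]$ such that
$$\sum_{j\in R\cap\Gamma}(1,c_j,c_j^3,\dots,c_j^{2t-3})=\mathbf 0\quad\text{for every class }\Gamma.\tag{3}$$
On each class, this is the extended $(t-1)$-error-correcting BCH code, shortened to the locators $c_j$. By squaring, (3) is equivalent to $\sum_{j\in R\cap\Gamma}f(c_j)=0$ for all polynomials $f$ of degree at most $2t-2$. Hence the nonzero words of $\mathcal R$ have even weight, at least $2t$.

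Define a law $\mathsf P_{\mathcal R}$ on subsets of $[L]$ in two steps. First draw $\boldsymbol\varepsilon$ uniformly from the dual code $\mathcal R^\perp$. Then include each $j$ with $\varepsilon_j=0$ independently with probability $2\mu$. If $\mathcal R_J$ denotes the subcode supported in $J$, then $\Pr(\boldsymbol\varepsilon_J=\mathbf 0)=2^{-|J|}|\mathcal R_J|$, so
$$\mathsf P_{\mathcal R}(\mathcal K\supseteq J)=|\mathcal R_J|\,\mu^{|J|}.\tag{4}$$

**Theorem 2.** *Let $\mathbf v$ be uniform among the words of weight $u>t$ supported outside $\mathcal E$, and let $\mathbf y^{(j)}=\mathbf v+\mathbf p_j$. For every choice of $\mathcal E$ and of patterns with distinct syndromes,*
$$d_{\rm TV}(\mathcal K,\mathsf P_{\mathcal R})\le C^Ln^{-1/2}+C(u+e)/n.$$

*Proof:* See Appendix B. ∎

**Corollary 1.** *The law $\mathsf P_{\mathcal R}$ has the following properties.*

1. *A set $J$ of trials is independent if and only if $\mathcal R_J=\{\mathbf 0\}$. In particular, any $2t-1$ trials are independent.*
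2. *If $e\le4t-4$, all trials are independent.*
3. *The probability that all trials fail is*
$$F=\sum_{R\in\mathcal R}\mu^{|R|}(1-\mu)^{L-|R|},$$
*and $(1-\mu)^L\le F\le CL^{-(t-1)}$.*
4. *If $b$ is large enough and $L=2^\ell$ with $\ell\mid b$, there are patterns on at most $(2t+1)\ell$ positions with $F\ge\frac12L^{-(t-1)}$.*

*Proof:* Part 1 follows from (4).

For part 2, a nonzero word of $\mathcal R$ gives $2t$ patterns in one class. Their pairwise distances are at least $2t-1$ by the BCH bound, and at least $2t$ after a parity bit is appended. Each of the $e+1$ coordinates separates at most $t^2$ pairs. Hence $(e+1)t^2\ge2t\binom{2t}2$, that is, $e\ge4t-3$.

For part 3, inclusion–exclusion in (4) gives $F=\sum_R(-\mu)^{|R|}(1-\mu)^{L-|R|}$, and every $|R|$ is even. By part 1, the central moment of order $2t-2$ of $|\mathcal K|$ equals that of a binomial variable, which is $O(L^{t-1})$. Markov's inequality gives $F=O(L^{t-1})/(\mu L)^{2t-2}$.

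For part 4, let $c$ run through a basis of the subfield $\mathbb F_L$. By (1), each $(0,\dots,0,c)$ is the syndrome of a word of weight at most $2t+1$. Use the $L$ binary combinations of these words as patterns. Then $\mathcal R^\perp$ has at most $2L^{t-1}$ words. One of them is the all-one word, for which every trial fails. ∎

**Remark 2**: Let $t=2$, and let $x,y,z\in\mathbb F_q$ be linearly independent over $\mathbb F_2$. The words $\{x,y,x+y\}$ and $\{x,z,x+z\}$ span four patterns on five positions, with $\mathcal R=\{0000,1111\}$. Any three of these trials are independent in the limit, yet all four fail with probability $1/8$ instead of $1/16$. So part 2 is sharp for $t=2$.

## IV. Shortening and Anchor Bits

Let $\mathcal P$ consist of $\rho n$ consecutive powers of a primitive element, and shorten the code to $\mathcal P$. As in [1], some positions are marked as anchor bits. A BDD result is *accepted* if it flips only positions of $\mathcal P$ that are not anchors.

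**Theorem 3.** *Fix $N$, sets $A_1,\dots,A_L$ as in Theorem 1, and $\rho_0>0$, and let $\rho\ge\rho_0$. Let $x_1,\dots,x_N$ be distinct and uniformly random in $\mathcal P$. Mark each other position of $\mathcal P$ as an anchor independently with probability $P_{\rm ca}$. Put*
$$\mu_{\rm a}=\big(\rho(1-P_{\rm ca})\big)^t/t!.$$
*Then the set of accepted miscorrections has distance $O(n^{-1/2}(\log n)^{N+tL})$ from $\mathsf{Ber}(\mu_{\rm a})$ in total variation. Except with probability $O(1/n)$, every miscorrection flips exactly $t$ positions, none of which is an $x_i$. The constants depend on $t,N,L,\rho_0$.*

*Proof:* See Appendix C. ∎

## V. Application to Error-and-erasure Decoding

Consider $u$ errors and $e$ erasures at random positions of $\mathcal P$. The erasures are numbered independently of their positions, for instance by reliability. Correct and erroneous bits are anchors independently with probabilities $P_{\rm ca}<1$ and $P_{\rm wa}$, respectively. Erasures are never anchors.

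The decoder tries $L$ distinct fillings $\mathbf p_1,\dots,\mathbf p_L\in\mathbb F_2^e$. It outputs an accepted codeword closest to the received word on the unerased positions. Ties between distinct codewords are broken uniformly, and the decoder fails if nothing is accepted.

Put $w_j=u+\operatorname{wt}(\mathbf p_j)$ and $L_1=|\{j:w_j>t\}|$. Let $\theta=(1-P_{\rm wa})^u$ if $L_1<L$, and $\theta=0$ otherwise.

**Theorem 4.** *For fixed $u,e$ and fillings, and $\rho\ge\rho_0>0$, the DTP is given up to $n^{-1/2+o(1)}$ by*
$$P^{\rm fail}=(1-\theta)(1-\mu_{\rm a})^{L_1},\qquad
P^{\rm succ}=\begin{cases}\theta,&u\ne t,\\[1mm] \theta\,\dfrac{1-(1-\mu_{\rm a})^{L_1+1}}{(L_1+1)\mu_{\rm a}},&u=t,\end{cases}$$
*and, for a miscorrection with $r$ residual errors,*
$$P^{\rm mc}(r)=(1-P^{\rm fail}-P^{\rm succ})\,\frac{|\{j:w_j>t,\ w_j+t=r\}|}{L_1}.$$
*The last expression is read as zero if $L_1=0$.*

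*Proof:* The zero codeword is accepted with probability $\theta$, and its distance on the unerased positions is $u$. This event depends only on the marks of the errors. Apply Theorem 3 to the other $L_1$ trials. Up to the stated error, they give $Z\sim\mathrm{Bin}(L_1,\mu_{\rm a})$ distinct accepted codewords, independently of that event. Each has distance $t$, and the one from trial $j$ has weight $w_j+t$.

Thus an accepted zero codeword always wins if $u<t$. If $u=t$, it wins with probability $\mathbb E[1/(1+Z)]$, which is the displayed fraction. If $u>t$, then $\theta=0$. By symmetry, a winning miscorrection comes from each of the $L_1$ trials with equal probability. ∎

For random fillings, one averages these expressions. In particular, the independence approximation in [1] is asymptotically exact for fixed $u$ and $e$. Table I compares the limits with the values computed there for $n=255$.

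**Table I.** Two complementary random fillings, $t=2$, no shortening and no anchors.

| $(u,e)$ | $(0,6)$ | $(1,4)$ | $(2,2)$ | $(2,4)$ |
|---|---|---|---|---|
| Success, limit | 0.688 | 0.625 | 0.375 | 0.094 |
| Success, [1] | 0.688 | 0.622 | 0.376 | 0.093 |
| Miscorrection, limit | 0.234 | 0.281 | 0.500 | 0.688 |
| Miscorrection, [1] | 0.233 | 0.282 | 0.497 | 0.684 |

## VI. Conclusion

For long BCH codes with fixed $t\ge2$, miscorrections of distinct trials are asymptotically independent when positions are random. For arbitrary test patterns and more than $t$ random errors, the dependence is described completely by the code (3). The constants in our error terms are large, so these results do not certify numerical accuracy at lengths such as $255$.

## Appendix A: The Error-Locator Polynomial

Let $\overline{\mathbb F}$ be the algebraic closure of $\mathbb F_2$. Regard $\mathbf s=(s_1,s_3,\dots,s_{2t-1})$ as variables, with $s_i$ of weight $i$. Put $s_0=1$, $s_{2i}=s_i^2$, and $s_i=0$ for $i<0$. If $\mathbf s=h(z_1,\dots,z_t)$, the coefficients of $\sigma(X)=\prod_i(X+z_i)=X^t+\sigma_1X^{t-1}+\dots+\sigma_t$ satisfy Newton's identities
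$$\sum_{j=1}^ts_{2i-1-j}\,\sigma_j=s_{2i-1},\qquad i\in[t].$$
Their determinant $\Delta=\Delta_t(\mathbf s)$ is weighted homogeneous and satisfies Peterson's identity [11]
$$\Delta(h(\mathbf z))=V(\mathbf z):=\prod_{i<j}(z_i+z_j).$$
Where $\Delta\ne0$, the system determines $\sigma$, whose roots are distinct and have syndrome $\mathbf s$. Hence $h:\mathbb A^t\to\mathbb A^t$ is an étale Galois cover with group $S_t$ over $\{\Delta\neq0\}$. Expanding the determinant, with $\Delta_0=\Delta_1=1$, gives
$$\Delta_t=s_{2t-3}\,\Delta_{t-2}+(\text{a polynomial in }s_1,\dots,s_{2t-5}).\tag{5}$$
In particular, $\Delta$ does not involve $s_{2t-1}$. Below, $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_{t-2})$ has distinct entries and $\tau(X)=\prod_i(X+\zeta_i)$.

**Lemma 1.** *The polynomial $\Delta$ is irreducible over $\overline{\mathbb F}$. At $\mathbf s=h(\boldsymbol\zeta)+(0,\dots,0,\lambda)$, it vanishes and*
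$$\sum_{j=0}^{t-2}\frac{\partial\Delta}{\partial s_{2j+1}}X^{2j}=V(\boldsymbol\zeta)\,\tau(X)^2.\tag{6}$$
*If $\Delta(\mathbf s+\mathbf a)$ is a multiple of $\Delta(\mathbf s)$, then the first $t-1$ components of $\mathbf a$ vanish.*

*Proof:* A nonconstant factor of $\Delta$ pulls back under $h$ to a nonconstant symmetric divisor of $V$. Since $S_t$ permutes the linear factors of $V$ transitively, this divisor is $V$ up to a scalar. So $\Delta$ is irreducible.

Next, $\Delta(h(\boldsymbol\zeta))=V(\boldsymbol\zeta,0,0)=0$. Differentiating in $\zeta_i$ shows that the left side of (6), a polynomial in $X^2$, vanishes at each $\zeta_i$. Its leading coefficient is $V(\boldsymbol\zeta)$ by (5). This proves (6).

For generic $\boldsymbol\zeta$, all coefficients of $\tau$ are nonzero, so none of the derivatives in (6) vanishes identically. Suppose that $i\le2t-3$ is the least index with $a_i\ne0$. Then $\Delta(\mathbf s+\mathbf a)$ has the nonzero homogeneous component $a_i\,\partial\Delta/\partial s_i$, of smaller weight than $\Delta$. So it is not a multiple of $\Delta$. ∎

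Following Berlekamp [9], put
$$\beta=\sum_{i<j}\frac{z_i}{z_i+z_j},\qquad B=\beta^2+\beta=\sum_{i<j}\frac{z_iz_j}{(z_i+z_j)^2}.$$
A permutation of the roots adds its parity to $\beta$. Since $V^2B$ is a polynomial in the $\sigma_j$, we have $B\in\mathbb F_2[\mathbf s,1/\Delta]$, of weight zero.

To study the pole of $B$, take indeterminates $\boldsymbol\zeta,w,\lambda$, put $\kappa=\overline{\mathbb F}(\boldsymbol\zeta)$, and substitute
$$\mathbf s=h(\boldsymbol\zeta)+(0,\dots,0,\,w,\,\lambda+ws_1^2).\tag{7}$$
Here $s_1=\sum\zeta_i$ for $t\ge3$, and $s_1=w$ for $t=2$. This embeds $\overline{\mathbb F}(\mathbf s)$ in $\kappa(\lambda,w)$, and (5) gives $\Delta=wV(\boldsymbol\zeta)$. The locus $w=0$ has dense image in the irreducible hypersurface $\Delta=0$. Hence the $w$-adic valuation restricts to the $\Delta$-adic valuation.

**Lemma 2.** *Under (7), $B$ is a finite sum*
$$B=\sum_{i=0}^{2t-3}\ \sum_{l\le i+2}B_{i,l}\,\lambda^iw^{-l},$$
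*where $B_{i,l}\in\kappa$ is zero or homogeneous of degree $(2t-3)l-(2t-1)i$. For every odd $i\le2t-3$ we have $B_{i,i+2}\ne0$, and $B_{2t-3,2t-1}=1$. Moreover, $\Delta^{2t-1}B$ and $\Delta\,\sigma(0)$ are polynomials in $\mathbf s$. Their values at $h(\boldsymbol\zeta)+(0,\dots,0,\lambda)$ are*
$$V(\boldsymbol\zeta)^{2t-1}\lambda^{2t-3}\quad\text{and}\quad V(\boldsymbol\zeta)\tau(0)\lambda.\tag{8}$$

*Proof:* Put $y=\lambda/w$. Let $\eta=X$ for $t=2$, and let $\eta=\tau\sum_i\tau'(\zeta_i)^{-2}(X+\zeta_i)^{-1}$ for $t\ge3$. Squaring the partial fraction expansion of $1/\tau$ shows that $(\eta/\tau)'=1/\tau^2$. We claim that
$$\sigma(X)=\tau(X)(X^2+y)+w\,\eta(X).\tag{9}$$
For $t=2$, the roots of $X^2+wX+y$ have power sums $w$ and $w^3+wy$, as required. For $t\ge3$, the polynomial (9) satisfies
$$\frac{\sigma'}\sigma-\frac{\tau'}\tau=\frac w{\sigma\tau}=wX^{-(2t-2)}+w(y+s_1^2)X^{-2t}+O(X^{-2t-1}).$$
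The coefficient of $X^{-i-1}$ in a logarithmic derivative is the $i$th power sum of the roots. So the roots of (9) have the syndrome (7), which proves the claim.

For a binary form $\prod_i(u_iX+z_iU)$, consider
$$\Phi=\sum_{i<j}z_iu_iz_ju_j\prod_{\substack{k<m\\(k,m)\ne(i,j)}}(z_ku_m+z_mu_k)^2 .$$
It is symmetric and has degree $2t-2$ in each pair $(z_i,u_i)$. It is therefore a form of degree $2t-2$ in the coefficients of the binary form. For monic $\sigma$, it equals $\Delta^2B$. By (9), $w^2B$ is a polynomial in $y$ and $w$ over $\kappa$.

The coefficient of $y^{2t-2}$ in $\Phi$ is its value at $\tau$, viewed as a form of degree $t$. This form has a double root at infinity, $u_1=u_2=0$, where every term of $\Phi$ vanishes. So $w^2B$ has degree at most $2t-3$ in $y$. This gives the stated ranges of $i$ and $l$.

At $w=0$, with $y$ fixed, the roots of (9) are $\sqrt y,\sqrt y,\boldsymbol\zeta$. Only the term of $\Phi$ belonging to the repeated pair survives, and we obtain
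$$\sum_iB_{i,i+2}\,y^i=y\,\tau(\sqrt y)^4.$$
Thus $B_{2j+1,2j+3}$ is the fourth power of the coefficient of $X^j$ in $\tau$.

Homogeneity holds because (7) respects the weights $1,2t-3,2t-1$ of $\zeta_i,w,\lambda$. The leading polar term of $B$ is $\lambda^{2t-3}w^{-(2t-1)}$, which gives the statement on $\Delta^{2t-1}B$. The statement on $\Delta\sigma(0)$ follows from Cramer's rule and (9). ∎

**Lemma 3.** *Let $\mathbf a_j=\mathbf s(\mathbf p_j)$ as in Theorem 2, and put $B_R=\sum_{j\in R}B(\mathbf s+\mathbf a_j)$. If $R\in\mathcal R$, then $B_R=0$. If $R\notin\mathcal R$, then $B_R\ne g^2+g$ for all $g\in\overline{\mathbb F}(\mathbf s)$.*

*Proof:* By Lemma 2, $B$ is a polynomial of degree $2t-3$ in $s_{2t-1}$. So (3) gives $B_R=0$, class by class.

Conversely, suppose that $B_R=g^2+g$, and fix a class $\Gamma$. Translate $\mathbf s$ so that $\mathbf a_j=(0,\dots,0,c_j)$ for $j\in\Gamma$. Substitute (7) and expand in $\kappa(\lambda)((w))$. By Lemma 1, the other classes contribute no pole. For $l\ge1$, the coefficient of $w^{-l}$ in $B_R$ is therefore
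$$f_l(\lambda)=\sum_iB_{i,l}\sum_{j\in R\cap\Gamma}(\lambda+c_j)^i.$$
Let $g_l$ be the corresponding coefficient of $g$. Then $f_l=g_l$ for odd $l$, and $f_{2l}=g_{2l}+g_l^2$. Telescoping gives, for odd $l$ and a large enough $m$,
$$\sum_{k=0}^{m}f_{2^kl}(\lambda)^{2^{m-k}}=0.\tag{10}$$
This is a polynomial identity in $\lambda$. Put $P_i=\sum_{j\in R\cap\Gamma}c_j^i$, with $P_0=|R\cap\Gamma|\bmod2$. Setting $\lambda=0$ yields
$$\sum_{k,i}\big(P_iB_{i,2^kl}\big)^{2^{m-k}}=0.$$
The term $(k,i)$ is homogeneous in $\boldsymbol\zeta$ of degree $2^m\big((2t-3)l-(2t-1)i/2^k\big)$. Hence the terms with a given value of $i/2^k$ sum to zero separately.

Let $d\le2t-3$ be odd. Choose $l=d+2$ and collect the terms with $i=2^kd$. For $k\ge1$ they vanish, because $2^k(d+2)>2^kd+2$. What remains is $P_dB_{d,d+2}=0$, so $P_d=0$.

By squaring, $P_i=0$ for $1\le i\le2t-3$. Then $f_{2t-1}=P_0\lambda^{2t-3}$, while $f_l=0$ for $l>2t-1$. Equation (10) with $l=2t-1$ gives $P_0=0$. So (3) holds for $\Gamma$. ∎

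## Appendix B: Proofs of Theorems 1 and 2

Let $\phi_1,\dots,\phi_L:\mathbb A^d\to\mathbb A^t$ be polynomial maps over $\mathbb F_q$ whose components have degrees at most $1,3,\dots,2t-1$. Assume that $\mathcal U=\{\prod_j\Delta(\phi_j)\ne0\}$ is nonempty, and put
$$\mathcal W=\{(\mathbf x,\mathbf z^{(1)},\dots,\mathbf z^{(L)}):\mathbf x\in\mathcal U,\ h(\mathbf z^{(j)})=\phi_j(\mathbf x)\text{ for all }j\}.$$
This is an étale $S_t^L$-cover of $\mathcal U$. Let $G\le S_t^L$ be the Galois group of the $L$ locator polynomials over $\overline{\mathbb F}(\mathbf x)$. Then $\mathcal W$ has $[S_t^L:G]$ geometric components, each of dimension $d$.

Let $\varepsilon_j:G\to\mathbb F_2$ be the parity in the $j$th factor, and put $\beta_R=\sum_{j\in R}\beta(\mathbf z^{(j)})$. The character $\sum_{j\in R}\varepsilon_j$ is trivial exactly when $\beta_R\in\overline{\mathbb F}(\mathbf x)$. Equivalently, $\sum_{j\in R}B(\phi_j)=g^2+g$ for some $g\in\overline{\mathbb F}(\mathbf x)$. We call such an $R$ a *sign relation*; the empty set is included. The next lemma is a standard consequence of Goursat's lemma.

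**Lemma 4.** *If $G$ surjects onto each factor and there is no sign relation of size two, then $[S_t^L:G]$ equals the number of sign relations.*

*Proof:* Every proper normal subgroup of $S_t$ lies in the alternating group $\mathfrak A_t$. By Goursat's lemma, if $G$ did not surject onto the product of factors $i$ and $j$, we would have $\varepsilon_i=\varepsilon_j$. So, for $j\ne1$, the kernel $N_j$ of the $j$th projection surjects onto the first factor.

The commutator group $[N_2,[N_3,\dots,[N_L,G]\cdots]]$ lies in $N_2\cap\dots\cap N_L$. Its first projection contains $\mathfrak A_t$, since $[S_t,\mathfrak A_t]=\mathfrak A_t$. By symmetry, $G\supseteq\mathfrak A_t^L$. The image of $G$ in $\mathbb F_2^L$ is the dual of the space of sign relations, and the claim follows. ∎

**Lemma 5.** *Put $\delta=(1\cdot3\cdots(2t-1))^L$ and assume $q>2(d+1)\delta^2$. Suppose that $\mathcal W$ has $\gamma$ geometric components, each defined over $\mathbb F_q$. Then a uniform $\mathbf x\in\mathbb F_q^d$ satisfies*
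$$\big|\Pr(\phi_j(\mathbf x)\in\mathcal D\text{ for all }j)-\gamma\mu^L\big|\le C^Lq^{-1/2}.$$

*Proof:* By Bézout's inequality, the closures of the components have total degree at most $\delta$. We apply [12, Thm. 7.1]: an absolutely irreducible affine $\mathbb F_q$-variety of dimension $d>0$ and degree $\delta'$, with $q>2(d+1)\delta'^2$, has $q^d$ rational points up to an error of at most
$$(\delta'-1)(\delta'-2)q^{d-1/2}+5\delta'^{13/3}q^{d-1}.$$
The complement of $\mathcal U$ is a hypersurface of degree at most $Lt^2$. It has at most $Lt^2q^{d-1}$ rational points, and at most $\delta Lt^2q^{d-1}$ rational points of the closures lie over it. Finally, a point of $\mathcal U(\mathbb F_q)$ has $(t!)^L$ rational preimages if all $\phi_j(\mathbf x)$ lie in $\mathcal D$, and none otherwise. ∎

We will use $d=t$ and $d=N$. If $q\le2(d+1)\delta^2$, then $\delta^2\ge\sqrt q$ or $4(d+1)^2\ge q$, and the theorems are trivial for large $C$. We may therefore apply Lemma 5 to every subfamily $J\subseteq[L]$. Inclusion–exclusion converts the resulting estimates of $\Pr(\mathcal K\supseteq J)$ into a total variation bound. This costs a factor of at most $4^L$, which is absorbed into $C^L$.

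*Proof of Theorem 2:* Condition on all but $t+1$ of the errors. The remaining ones can be coupled with independent uniform elements of $\mathbb F_q$, except with probability $O((u+e)/n)$. By (2), we may replace $\mathbf s(\mathbf v)$ by a uniform $\mathbf s\in\mathbb F_q^t$, at total cost $O(n^{-1/2}+(u+e)/n)$.

Take $\phi_j(\mathbf s)=\mathbf s+\mathbf a_j$ for $j\in J$. Each single cover is an open subset of $\mathbb A^t$ and is thus irreducible. So $G$ surjects onto each factor. By Lemma 3, the sign relations are the words of $\mathcal R_J$, and none has size two. By Lemma 4, $\mathcal W$ has $|\mathcal R_J|$ components.

For $R\in\mathcal R_J$, we have $\beta_R^2+\beta_R=B_R=0$. Each point of $\mathcal W$ therefore defines a linear functional $R\mapsto\beta_R\in\mathbb F_2$ on $\mathcal R_J$. Permuting roots shows that all $|\mathcal R_J|$ functionals occur. Their level sets are open and closed, so they are exactly the components, and they are defined over $\mathbb F_q$. Lemma 5 now gives (4) up to $C^Lq^{-1/2}$. ∎

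For Theorem 1, write $\mathbf x_A=(x_i)_{i\in A}$ and $\phi_A=h(\mathbf x_A)$. Let $\sigma_A$ be the corresponding locator polynomial.

**Lemma 6.** *If $|A|>t$, there is an irreducible $\pi_A\in\overline{\mathbb F}[\mathbf x_A]$ that involves every variable $x_i$ with $i\in A$. Along $\pi_A$, the function $B(\phi_A)$ has a pole of order $2t-1$, and $\sigma_A(0)$ has a simple pole.*

*Proof:* Put $M=|A|+t-2\ge2t-1$. Consider $X^M+1$ if $M=2t-1$, and $X^M+X^{M-2t+1}+1$ otherwise. The derivative is a single monomial, so the roots are distinct and nonzero. By Newton's identities, they have syndrome $(0,\dots,0,1)$.

Split the roots into a $(t-2)$-tuple $\boldsymbol\zeta$ and an $|A|$-tuple $\mathbf x^\circ$. Then $h(\mathbf x^\circ)=h(\boldsymbol\zeta)+(0,\dots,0,1)$. By Lemma 1, $\Delta(\phi_A)$ vanishes at $\mathbf x^\circ$, and its derivative in $x_i$ there is
$$V(\boldsymbol\zeta)\,\tau(x_i^\circ)^2\ne0\qquad\text{for every }i\in A.$$
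Hence exactly one irreducible factor $\pi_A$ of $\Delta(\phi_A)$ vanishes at $\mathbf x^\circ$. It has multiplicity one and involves all the variables. Both numerators in (8) are nonzero at $\mathbf x^\circ$, which gives the pole orders. ∎

*Proof of Theorem 1:* At cost $O(N^2/n)$, take the $x_i$ independent and uniform in $\mathbb F_q$. Use the maps $\phi_{A_j}$.

The equation $h(\mathbf z)=h(\mathbf x_A)$ has $|A|+t\ge2t+1$ variables. By (1), it has $(1+o(1))Q^{|A|}$ solutions over $\mathbb F_Q$ as $Q=2^k\to\infty$. If the cover belonging to $A$ had two geometric components, the point estimate above would give at least $(2-o(1))Q^{|A|}$ solutions over large fields of definition. So this cover is irreducible, and $G$ surjects onto each factor.

Let $R\ne\emptyset$, and choose $A$ maximal under inclusion among the $A_j$ with $j\in R$. Each other such $A_j$ misses a variable of $\pi_A$, so $B(\phi_{A_j})$ is regular along $\pi_A$. By Lemma 6, $\sum_{j\in R}B(\phi_{A_j})$ has a pole of odd order. Every pole of a function $g^2+g$ has even order, so $R$ is not a sign relation.

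Lemma 4 gives $G=S_t^L$. The same holds for every subfamily, and Lemma 5 applies with $\gamma=1$. ∎

## Appendix C: Shortening and Anchor Bits

Here constants may depend on $t,N,L,\rho_0$. Fix a nonempty $J\subseteq[L]$, and let $\mathcal W$ be the cover for the maps $\phi_{A_j}$ with $j\in J$. By Appendix B, it is geometrically irreducible with group $S_t^J$. Denote its $M=N+t|J|$ coordinates by $\xi_1,\dots,\xi_M$.

**Step 1: The coordinates are distinct.** The $x_i$ are algebraically independent, and the roots within a block $\mathbf z^{(j)}$ are distinct. The $j$th factor of the Galois group can move any root in that block while fixing all coordinates outside it. Thus the $\xi_i$ are nonzero and pairwise distinct as functions on $\mathcal W$. Only $O(q^{N-1})$ rational points have a zero or repeated coordinate. With $|J|=1$, this proves the assertion of Theorem 3 on the flipped positions.

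**Step 2: If $\prod_i\xi_i^{m_i}$ is an $n$th power in $\overline{\mathbb F}(\mathcal W)$, then $n$ divides every $m_i$.** We use the following observation. Suppose that $g^n\neq0$ is fixed by a product of some of the factors $S_t$. Then $\gamma\mapsto\gamma(g)/g$ is a homomorphism from that product to a group of odd order. It is trivial, so $g$ is fixed too.

Let $z_1,z_2$ be two roots in the block belonging to $A$, with exponents $m_1,m_2$. Transposing them and dividing shows that $(z_1/z_2)^{m_1-m_2}$ is an $n$th power. By the observation, it is an $n$th power on the single cover belonging to $A$. That cover contains the point
$$\mathbf z=(0,z_2,\dots,z_t),\qquad\mathbf x_A=(a,a,z_2,\dots,z_t,0,\dots,0),$$
where $a,z_2,\dots,z_t$ are distinct and nonzero. The $x_i$ are local coordinates there. Differentiate $h(\mathbf z)=h(\mathbf x_A)$ in the first variable of $\mathbf x_A$ and solve the resulting Vandermonde system. The derivative of $z_1$ is $\prod_{i\ge2}(a^2+z_i^2)/z_i^2\ne0$. So $z_1/z_2$ has a simple zero, and $m_1\equiv m_2\pmod n$.

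Up to $n$th powers, the monomial is therefore $\prod_ix_i^{m_i}\prod_j\sigma_{A_j}(0)^{k_j}$. By the observation, it is an $n$th power in $\overline{\mathbb F}(\mathbf x)$. Suppose that some $k_j\not\equiv0\pmod n$, and choose $A_j$ maximal among these indices. By Lemma 6, the valuation along $\pi_{A_j}$ is $-k_j$ modulo $n$, a contradiction. Hence all $k_j\equiv0$. The valuations along $x_i=0$ now give $m_i\equiv0$.

**Step 3: Counting inside $\mathcal P$.** We use the following consequence of the trace formula, Deligne's theorem [13], and Katz's bound on Betti numbers [14, Thm. 12]. Let $\mathcal V$ be a smooth, geometrically irreducible affine $\mathbb F_q$-variety of dimension $N$ on which no coordinate vanishes. Let $\chi$ be a multiplicative character of order $n$. If a monomial $f$ is not an $n$th power in $\overline{\mathbb F}(\mathcal V)$, then
$$\sum_{\boldsymbol\xi\in\mathcal V(\mathbb F_q)}\chi(f(\boldsymbol\xi))=O(q^{N-1/2}).$$
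The constant depends only on the ambient dimension and on the number and degrees of the equations and inequations defining $\mathcal V$. It does not depend on the exponents of $f$.

Apply this to the part of $\mathcal W$ with nonzero coordinates. The indicator of $\mathcal P$ is a linear combination of the powers of $\chi$. The trivial character has coefficient $\rho$. Since $\mathcal P$ is an interval of exponents, the absolute values of all coefficients sum to $O(\log n)$. By Step 2 and the point estimate of Lemma 5, the number of rational points of $\mathcal W$ in $\mathcal P^M$ is
$$\rho^Mq^N+O\big(q^{N-1/2}(\log n)^M\big).$$

Divide by the $(t!)^{|J|}$ orderings of the roots and by the $(\rho q)^N(1+O(1/n))$ choices of $\mathbf x$. Thus all trials in $J$ miscorrect inside $\mathcal P$ with probability $(\rho^t/t!)^{|J|}+O(n^{-1/2}(\log n)^M)$.

By Step 1, outside an event of probability $O(1/n)$, these miscorrections flip $t|J|$ distinct positions other than the $x_i$. None of these positions is an anchor with probability $(1-P_{\rm ca})^{t|J|}$. All trials in $J$ therefore give accepted miscorrections with probability $\mu_{\rm a}^{|J|}+O(n^{-1/2}(\log n)^M)$. Inclusion–exclusion completes the proof of Theorem 3. ∎
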